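\documentclass[10pt]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{rem}{Remark}[section]
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Pseudo-Energy-Dissipative Second-order Flows Find Global Minima: An Exact Selection Law and Polynomial-Time Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order flows that dissipate a pseudo-energy are observed to escape local minima, but their convergence theory stops at stationary points. We study a flow whose velocity is redirected from time to time, with a Lagrange multiplier keeping the dissipation law exact on every path. For every coercive $C^2$ objective $f$ on $\R^n$, we compute the probability of ending in each well in the limit of small damping. With enough auxiliary velocity components, the flow reaches the global minimum, to any tolerance, with probability arbitrarily close to one. Without them, if $F\le f\le F+D$ for a convex $F$, the final value exceeds $\min F+\ell$ with limiting probability at most $3(27D/(4\ell))^{n/2}$, however steep and numerous the local minima are. The constant $27/4$ is optimal. Under two conditions on the Gibbs measures of $f$, polynomially small damping suffices. In particular, the flow finds the global minimizer of the $n$-dimensional Rastrigin function in polynomial time, whereas without redirection its success probability is exponentially small.
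\end{abstract}

\section{Introduction}
Many optimizers are discretizations of dissipative flows, designed so that some energy decreases at every step. This makes them robust. On a non-convex objective it also has a cost: once the energy is below the rim of a well, the iterates cannot leave that well.

The standard local methods with global guarantees give up monotonicity. Simulated annealing and its kinetic version \cite{Hajek,HKS,Monmarche}, the sampling methods for approximately convex functions \cite{BLNR,ZLC} and restarted Langevin dynamics \cite{KM} all draw energy from a heat bath in order to leave a well. Energy conserving descent \cite{DS} keeps the energy constant, and its hitting times have been analyzed for one-dimensional double wells \cite{SWHB}.

Consider the unconstrained problem
\begin{equation}
\min_{x\in\R^n}f(x),
\end{equation}
where, throughout, $f$ is $C^2$ and coercive. The second-order flow $\ddot x+\eta\dot x=-\nabla f(x)$ of Polyak \cite{Polyak} dissipates the pseudo-energy:
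\begin{equation}\label{law}
\cE(x,v)=f(x)+\tfrac12\|v\|^2,\qquad \frac{d\cE}{dt}=-\eta\|v\|^2,
\end{equation}
where $v=\dot x$. The idea that inertia carries a trajectory over local minima is an old one \cite{Griewank,AGR}.

Recently, Li, Liu, Mao, Wei and Zhao \cite{LLMWZ} built Lagrange multiplier (LM) schemes on \eqref{law}, and proved convergence to stationary points when the multiplier stays bounded below. They also tested a variant that adds noise to the velocity while the multiplier continues to enforce a dissipation law. On the Rastrigin function, this raised the number of successful runs out of $500$ from about $38$ to between $232$ and $447$. Their theory does not say which minimum is found. It leaves open whether a method obeying \eqref{law} on every path can be a global optimizer.

Motivated by that experiment, we analyze a \emph{stirred} flow, in which the noise changes the direction of the velocity and \eqref{law} remains exact. The main contributions are as follows:
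\begin{itemize}
\item \textbf{An exact selection law.} As $\eta\to0$, the probability of entering any given well converges to an explicit expression in phase-space volumes (Theorem \ref{thm:select}). No assumption is made on the critical points. For uniformly distributed initial data, a single fixed sequence of rotations works for all objectives, so the dynamics can be taken deterministic.
\item \textbf{Global convergence.} The law bounds the height of the final minimum in terms of the depths of the spurious ones (Theorem \ref{thm:height}). This gives global convergence on arbitrary landscapes (Corollary \ref{cor:global}). For approximately convex functions it gives a sharp accuracy threshold that depends on neither the dimension nor the derivatives of $f$ (Theorem \ref{thm:convex}).
\item \textbf{Polynomial time.} If the Gibbs measures of $f$ satisfy a weak Poincar\'e inequality and a concentration bound, polynomially small damping is enough (Theorem \ref{thm:poly}). For the Rastrigin function this gives an exponential separation between the stirred and unstirred flows (Theorem \ref{thm:rastrigin}).
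\end{itemize}

The closest earlier results belong to averaging theory. The adiabatic invariance of phase volume in ergodic systems was proved by Kasuga \cite{Kasuga}. Branching probabilities at a nondegenerate saddle are known for one degree of freedom \cite{Neishtadt,BF}, and averaging on the graph of level sets is known for diffusions with a conservation law \cite{FW}. For Morse functions, our formula has the form familiar from those works. Our proof, however, needs no local analysis at saddles: the limiting density attains the upper bound given by Liouville's theorem, and this determines it. The uniform contraction of phase volume was used for a different purpose in \cite{RV}. Storing energy in auxiliary variables goes back to Creutz \cite{Creutz}. The proof of Theorem \ref{thm:poly} uses weak Poincar\'e inequalities \cite{RW} and a first-moment estimate of the kind used in hypocoercivity \cite{DMS}.

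The rest of the paper is organized as follows. Section 2 introduces the flow and an LM scheme for it. Section 3 contains the convergence analysis. Section 4 treats approximately convex functions and the Rastrigin function. Section 5 gives concluding remarks.

\section{Stirred LM-based second-order flow and method}
In this section, we define the flow and a discretization, and show that both are energy stable.

\subsection{The stirred flow}
Let $m\ge\max\{n,2\}$, and let $P:\R^m\to\R^n$ be the projection onto the first $n$ coordinates. The state is $z=(x,v)\in\R^n\times\R^m$, with pseudo-energy $\cE(z)=f(x)+\frac12\|v\|^2$. The basic case is $m=n$ and $P=I$. If $m>n$, the extra components only store kinetic energy.

A \emph{stirring} is a sequence $(t_j,R_j)_{j\ge1}$, where the $t_j$ are the times of a Poisson process of rate one and the $R_j$ are independent uniform elements of $SO(m)$. It is independent of the initial datum $z_0$. The stirred flow $z_t=(x_t,v_t)$ is defined by
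\begin{equation}\label{flow}
\dot x=Pv,\qquad \dot v=-P^{\top}\nabla f(x)-\eta v\quad(t\ne t_j),\qquad v_{t_j}=R_jv_{t_j-}.
\end{equation}
In law, the last step replaces $v$ by $\xi\epsilon$, where $\epsilon\sim\mathcal N(0,I)$ and the multiplier $\xi=\|v\|/\|\epsilon\|$ is fixed by the energy law. This is the limit $\sigma\to\infty$ of the rescaled noisy velocity $\xi(v+\sigma\epsilon)$.

\begin{theorem}[Energy stability]\label{thm:basic}
Fix a stirring and $\eta\ge0$. Then \eqref{law} holds, and $z_0\mapsto z_t$ is a $C^1$ diffeomorphism with Jacobian $e^{-m\eta t}$. For almost every $z_0$, the velocity never vanishes. If $\eta>0$, then for almost every stirring, $v_t\to0$ and $f(x_t)$ converges to $\cE_\infty:=\lim_t\cE(z_t)$, which is a critical value of $f$.
\end{theorem}

\begin{proof}
Rotations preserve $\|v\|$, so \eqref{law} follows by differentiation. By coercivity, solutions exist for all times, forward and backward. The vector field has divergence $-m\eta$, and rotations preserve volume. The data for which $v$ vanishes at some time lie in countably many $C^1$ images of $\R^{n+1}$, and these are null because $m\ge2$.

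If $\eta>0$, then $\|v_t\|^2$ is Lipschitz and integrable, so it tends to zero. Almost surely, infinitely many intervals $[j,j+1]$ contain no stirring time. Integrating the equation for $v$ over them shows that $\nabla f(x_j)\to0$ along a subsequence.
\end{proof}

\subsection{The LM scheme}
Algorithm \ref{alg} takes an explicit step and then rescales the velocity by a multiplier. We write $\cE^k=\cE(x^k,v^k)$.

\begin{algorithm}
\caption{The Stirred LM-based Second-order Flow Scheme}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $x^0$, $v^0\ne0$, $\eta>0$, $\Delta t>0$, a stirring $(t_j,R_j)$
\For{$k=0,1,\dots$}
\State $\tilde v=v^k-\Delta t\,P^\top\nabla f(x^k)$, \quad $\tilde x=x^k+\Delta t\,P\tilde v$
\State \textbf{if} $f(\tilde x)\ge\cE^k$ or $\tilde v=0$ \textbf{then} $(\tilde x,\tilde v)=(x^k,v^k)$
\State $\xi^{k+1}=\|\tilde v\|^{-1}\big(2(\cE^k-f(\tilde x))/(1+2\eta\Delta t)\big)^{1/2}$
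\State $x^{k+1}=\tilde x$, \quad $v^{k+1}=\xi^{k+1}\tilde v$
\State apply to $v^{k+1}$, in order, the $R_j$ with $k\Delta t<t_j\le(k+1)\Delta t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scheme}
For every $\Delta t>0$, the multipliers in Algorithm \ref{alg} are positive and
\[
\cE^{k+1}-\cE^k=-\eta\Delta t\|v^{k+1}\|^2 .
\]
If $(x^0,v^0)=z_0$ has a density, then for every level $\ell$,
\[
\liminf_{\Delta t\to0}\PP\big(\lim_k\cE^k<\ell\big)\ge\PP(\cE_\infty<\ell).
\]
\end{theorem}

\begin{proof}
The first two claims follow by induction from lines 4--6. On bounded sets, line 3 gives $\cE(\tilde x,\tilde v)=\cE^k+O(\Delta t^2)$. So, while the speed is bounded below and $\Delta t$ is small, line 4 is inactive and $\xi^{k+1}=1-\eta\Delta t+O(\Delta t^2)$. The step then differs from an Euler step for \eqref{flow} by $O(\Delta t^2)$, and each rotation is delayed by at most $\Delta t$. By Gronwall's inequality, the iterates converge on bounded time intervals to any trajectory whose velocity never vanishes. If that trajectory enters $\{\cE<\ell\}$, so do the iterates for small $\Delta t$, and they stay there. Fatou's lemma completes the proof.
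\end{proof}

Thus every guarantee on $\cE_\infty$ proved below passes to the scheme as $\Delta t\to0$.

\section{Convergence analysis}
In this section, we determine which well the flow selects, deduce global convergence, and estimate how small the damping must be. Lebesgue measure is denoted by $|\cdot|$.

For $E>f(x)$, let $U_E(x)$ be the connected component of $\{f<E\}$ that contains $x$. If $U$ is such a component, the set
\[
W=\{(x,v):x\in U,\ \cE(x,v)<E\}
\]
is called a \emph{cell of level $E$}. Two cells are nested or disjoint. By \eqref{law}, a trajectory that enters a cell never leaves it. For $z=(x,v)$ with $v\neq0$, let $W(z)$ be the cell of level $\cE(z)$ over $U_{\cE(z)}(x)$.

Let $\Pi$ denote the average over the direction of $v$. We regard $\Pi g$ as a function of $(x,E)$, where $E=\cE(x,v)$. If $c_m$ is the volume of the ball of radius $\sqrt2$ in $\R^m$, then
\begin{equation}\label{polar}
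\int g\,dz=\frac{mc_m}{2}\iint \Pi g\,(E-f)_+^{m/2-1}dx\,dE,\qquad |W|=c_m\int_U(E-f)^{m/2}dx ,
\end{equation}
where the double integral is over $\{f(x)<E\}$. Define
\begin{equation}\label{beta}
\beta(x,E)=\frac m2\,\frac{\int_{U_E(x)}(E-f)^{m/2-1}}{\int_{U_E(x)}(E-f)^{m/2}},\qquad q(z)=\frac{\beta(x,\cE(z))\,\|v\|^2}{m}.
\end{equation}
The function $\beta$ is positive and measurable, and it depends on $x$ only through $U_E(x)$. By uniform continuity of $f$, it is bounded on every set $\{f(x)+\epsilon\le E\le E_0\}$ with $\epsilon>0$.

For cells $W\subset W_0$ of levels $E\le E_0$, and any $(x,v)\in W$, put
\begin{equation}\label{p}
p(W\mid W_0)=\frac{|W|}{|W_0|}\,e^{\phi(x,E)},\qquad \phi(x,E)=\int_E^{E_0}\beta(x,E')\,dE'.
\end{equation}
Set $p(W\mid W_0)=1$ if $W_0\subset W$, and $p(W\mid W_0)=0$ if the cells are disjoint.

In the next two lemmas, $W_0$ is a cell of level $E_0$ over $U_0$, $\lambda$ is the uniform law on $W_0$, and $\phi(z)=\phi(x,\cE(z))$.

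\begin{lemma}\label{lem:exp}
For all $s\ge0$, $\lambda(\phi>s)=e^{-s}$.
\end{lemma}

\begin{proof}
For $\alpha>0$ and $x\in U_0$, differentiating $(E-f)^{m/2}e^{-\alpha\phi}$ in $E$ gives
\[
(E_0-f(x))^{m/2}=\int_{f(x)}^{E_0}\Big[\frac m2(E-f)^{m/2-1}+\alpha\beta\,(E-f)^{m/2}\Big]e^{-\alpha\phi}\,dE .
\]
Integrate over $U_0$ and exchange the integrals. On each component of $\{f<E\}$, both $\beta$ and $\phi$ are constant. By \eqref{beta}, the second term there integrates to $\alpha$ times the first. Hence $1=(1+\alpha)\int e^{-\alpha\phi}d\lambda$, which identifies the exponential law.
\end{proof}

For $\eta=0$ and random stirring, \eqref{flow} is a Markov process with stationary law $\lambda$. A bounded function $h$ on $W_0$ is called \emph{invariant} if, for this process, $h(z_t)=h(z_0)$ almost surely for each $t$.

\begin{lemma}\label{lem:inv}
An invariant function agrees almost everywhere with a function of $\cE(z)$ and $U_{\cE(z)}(x)$. Consequently, the stationary undamped process satisfies
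\begin{equation}\label{erg}
\lim_{\tau\to\infty}\EE\Big|\frac1\tau\int_0^\tau(q-1)(z_t)\,dt\Big|=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cH=Pv\cdot\nabla_x-P^\top\nabla f\cdot\nabla_v$, so that $\cH\cE=0$. Conditioning on no stirring time in $[0,t]$ shows that $h$ is invariant under the flow of $\cH$. Conditioning on exactly one then gives $h(x,Rv)=h(x,v)$ for almost every $(z,R)$. Thus $h=\Pi h$ is a function of $(x,E)$.

Let $k(x,E)$ be $C^1$ with compact support in $\{x\in U_0,\ f(x)<E<E_0\}$, and let $i\le n$. For $\Psi=k(x,\cE)\,v_i\|v\|^{-m}$ we compute
\[
\cH\Psi=\frac{(\nabla_xk,Pv)\,v_i}{\|v\|^m}-\frac{k}{\|v\|^m}\Big(\partial_if-m\frac{v_i\,(\nabla f,Pv)}{\|v\|^2}\Big).
\]
Since $\Pi(v_iv_j)=\delta_{ij}\|v\|^2/m$, it follows that
\begin{equation}\label{moment}
\Pi\cH\Psi=\frac{\partial_{x_i}k}{m\|v\|^{m-2}} .
\end{equation}
Now $\int h\,\cH\Psi\,dz=0$, so \eqref{polar} gives $\iint h\,\partial_{x_i}k\,dx\,dE=0$. Hence $\nabla_xh=0$ in the sense of distributions. For almost every $E$, the function $h(\cdot,E)$ is therefore constant on each component of $\{f<E\}$.

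By \eqref{polar} and \eqref{beta}, $\int q\,d\lambda=1$ and $\int h(q-1)\,d\lambda=0$ for every such $h$. The mean ergodic theorem for stationary Markov processes gives \eqref{erg}.
\end{proof}

\begin{theorem}[Selection law]\label{thm:select}
Let $W$ be a cell.

\noindent\textbf{Case 1 (Fixed stirring):} There is a null set of stirrings, not depending on $f$, such that for every stirring outside it the following holds. If $z_0$ is uniform on a cell $W_0$, then
\[
\lim_{\eta\downarrow0}\PP(z_t\text{ enters }W)=p(W\mid W_0).
\]

\noindent\textbf{Case 2 (Arbitrary initial density):} If the stirring is random and $z_0$ has a density, then
\[
\lim_{\eta\downarrow0}\PP(z_t\text{ enters }W)=\EE\,p\big(W\mid W(z_0)\big).
\]
\end{theorem}

\begin{proof}
\textbf{Proof for Case 1:} For $\tau\in\mathbb N$, let $\omega_j$ be the part of the stirring in $(j\tau,(j+1)\tau]$, shifted to $(0,\tau]$. The $\omega_j$ are i.i.d.\ in the separable metric space of finite lists of times and rotations. Outside one null set, their empirical distributions converge weakly to the law of $\omega_0$, for every $\tau$. Fix a stirring outside this set.

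We may assume that $W\subset W_0$ has level $E<E_0$. Let $s>0$ be the number $\phi(x,E)$ in \eqref{p}, and put $t=s/(m\eta)$. By Theorem \ref{thm:basic},
\begin{equation}\label{dom}
\text{the law of }z_r\text{ is at most }e^s\lambda\quad\text{for }0\le r\le t.
\end{equation}
Near a point with $v\ne0$, the function $\phi$ is a Lipschitz function of $\cE$ alone. So \eqref{law} gives, almost surely,
\begin{equation}\label{clock}
\phi(z_t)-\phi(z_0)-s=m\eta\int_0^t(q-1)(z_r)\,dr .
\end{equation}

We claim that the right side tends to zero in $L^1$. Choose a continuous, compactly supported $g$ with $\|g-(q-1)\|_{L^1(\lambda)}\le\epsilon$. By \eqref{dom}, replacing $q-1$ by $g$ costs at most $se^s\epsilon$. Let $z_r^{\eta,\omega}$ be the trajectory with damping $\eta$ and stirring $\omega$, and set
\[
A^\eta(\omega)=\int\Big|\frac1\tau\int_0^\tau g(z^{\eta,\omega}_r)\,dr\Big|\,\lambda(dz_0).
\]
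Splitting $[0,t]$ into windows of length $\tau$ and using \eqref{dom}, we get
\[
\EE\Big|m\eta\int_0^tg(z_r)\,dr\Big|\le se^s\,\frac\tau t\sum_{j<\lfloor t/\tau\rfloor}A^\eta(\omega_j)+O(\eta).
\]
Rotations are isometries, so Gronwall's inequality shows that $A^\eta\to A^0$ uniformly in $\omega$. Moreover, $A^0$ is bounded and continuous. The right side therefore tends to $se^s$ times the mean of $A^0$ over random stirrings. This mean is at most $\epsilon$ plus the expectation in \eqref{erg}. Letting $\tau\to\infty$ and $\epsilon\to0$ proves the claim.

Since $\phi(z_0)>0$ almost surely, \eqref{clock} now gives $\PP(\phi(z_t)>s)\to1$. By Lemma \ref{lem:exp}, the restriction of $e^s\lambda$ to $\{\phi>s\}$ has total mass one. Together with \eqref{dom}, this forces the law of $z_t$ to converge to that restriction in total variation. Up to a null set, $W\subset\{\phi>s\}$. Hence
\[
\PP(z_t\in W)\to e^s\lambda(W)=p(W\mid W_0).
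\]

It remains to exclude later entries. Suppose that $v$ never vanishes, that $\phi(z_t)>s$, and that $z_{t'}\in W$ for some $t'>t$. The path from $x_t$ to $x_{t'}$ lies in $\{f<E'\}$, where $E'=\cE(z_t)$. If $E'\ge E$, then
\[
\phi(z_t)=\phi(x_{t'},E')\le\phi(x_{t'},E)=s,
\]
a contradiction. So $E'<E$, and then $z_t\in W$ already.

\noindent\textbf{Proof for Case 2:} Let $h_\eta(z)$ be the probability of entering $W$ from $z$. It suffices to identify any weak-$*$ limit point $h$ of $h_\eta$ in $L^\infty$ as $\eta\downarrow0$.

Let $\mathcal P^\eta_t$ be the transition semigroup. The Markov property gives $\mathcal P_t^\eta h_\eta=h_\eta$. For continuous, compactly supported $g$, we have $(\mathcal P^\eta_t)^*g\to(\mathcal P_t^0)^*g$ in $L^1$. Hence $\mathcal P^0_th=h$. On any cell, stationarity then gives $\EE(h(z_t)-h(z_0))^2=0$, so Lemma \ref{lem:inv} applies to $h$.

Clearly $h=1$ on $W$, and $h(z)=0$ when $W(z)\cap W=\emptyset$. Let $E$ be the level of $W$ and fix $(x,v)\in W$. For $E'>E$, let $W_{E'}$ be the cell of level $E'$ containing $W$, and let $h(E')$ be the value of $h$ on $\{z:W(z)=W_{E'}\}$. Average Case 1, with $W_0=W_{E_0}$, over the stirring. By \eqref{polar} and \eqref{beta}, the result reads
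\[
|W|+\int_E^{E_0}h(E')\,\beta(x,E')\,|W_{E'}|\,dE'=|W|\exp\int_E^{E_0}\beta(x,E')\,dE'
\]
for every $E_0>E$. Differentiating in $E_0$ gives $h(E')=p(W\mid W_{E'})$ almost everywhere.
\end{proof}

\begin{rem}\label{rem:morse}
On an interval of levels where no other cell merges with $W_E$, we have $\beta=\partial_E\log|W_E|$. So if $f$ has finitely many critical points, \eqref{p} is a finite product. Each time the current cell splits, the flow enters each piece with probability proportional to its volume.
\end{rem}

We call $W_0$ in Case 1, and $W(z_0)$ in Case 2, the \emph{initial cell}. The flow can converge to a point $x^*$ only if the initial cell contains $(x^*,0)$. Define
\[
a(x)=\inf\{E:x\in U_E(x^*)\},\qquad M(E)=\int_{U_E(x^*)}(E-f)^{m/2}dx .
\]
Thus $a(x)-f(x)$ is the height one has to climb to get from $x$ to $x^*$.

\begin{theorem}[Height of the selected minimum]\label{thm:height}
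In either case of Theorem \ref{thm:select}, suppose that the initial cell almost surely contains $(x^*,0)$ and has level at most $\bar E\le\infty$. Then for every $\ell>f(x^*)$,
\[
\limsup_{\eta\downarrow0}\PP(\cE_\infty\ge\ell)\le\int_{\{f\ge\ell,\ a<\bar E\}}\frac{(a(x)-f(x))^{m/2}}{M(a(x))}\,dx .
\]
\end{theorem}

\begin{proof}
The event $\cE_\infty<\ell$ is the disjoint union of the events of entering the cells $W$ of level $\ell$. By Theorem \ref{thm:select} and Fatou's lemma, it suffices to bound $1-\sum_Wp(W\mid W_0)$ for a cell $W_0\ni(x^*,0)$ of level $E_0\in(\ell,\bar E]$. This cell lies over $U_0=\{a<E_0\}$.

For $x\in U_0$ put
\[
\pi(x,E)=\frac{c_m}{|W_0|}(E-f(x))^{m/2}e^{\phi(x,E)}\quad\text{if }E>f(x),
\]
and $\pi(x,E)=0$ otherwise. Then $\int_U\pi(x,E)\,dx=p(W\mid W_0)$ for the cell $W$ of level $E$ over $U$. Moreover,
\[
\partial_E\pi=\frac{c_m}{|W_0|}\,e^{\phi}\,(E-f)^{m/2-1}\Big[\frac m2-\beta\,(E-f)\Big].
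\]
On each component $U$ of $\{f<E\}$, this function has integral zero, and the bracket is increasing in $f$. Therefore
\begin{equation}\label{sign}
\int_U\partial_E\pi\,dx=0,\qquad\int_{U\cap\{f<h\}}\partial_E\pi\,dx\le0\quad\text{for every }h .
\end{equation}

Fix $h<\ell$. Let $b(x)=\ell$ if $f(x)<h$, and $b(x)=\max\{a(x),\ell\}$ otherwise. For $\ell<E<E_0$,
\[
\{x\in U_0:b(x)<E\}=U_E(x^*)\cup\{x\in U_0:f(x)<h\}.
\]
On these sets $\beta$ is bounded, uniformly in $E$. Fubini's theorem and \eqref{sign} give
\[
1=\int_{U_0}\pi(x,E_0)\,dx\le\int_{U_0}\pi(x,b(x))\,dx .
\]
The points with $b=\ell$ contribute at most $\sum_Wp(W\mid W_0)$. The other points have $f\ge h$ and $b=a>\ell$. If $\pi(x,a)\ne0$ at such a point, then $\phi(x,a)=\phi(x^*,a)$. Also $c_mM(a)e^{\phi(x^*,a)}/|W_0|\le1$, because it is a limit of probabilities. Hence $\pi(x,a)\le(a-f)^{m/2}/M(a)$. Let $h\uparrow\ell$ and use dominated convergence, noting that $M(a)\ge M(\ell)>0$.
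\end{proof}

\begin{corollary}[Global convergence]\label{cor:global}
In Theorem \ref{thm:height}, let $x^*$ be a global minimizer, $f(x^*)=0$ and $\bar E<\infty$. Then for every $\ell>0$,
\[
\limsup_{\eta\downarrow0}\PP\big(\lim_tf(x_t)\ge\ell\big)\le\frac{|\{f<\bar E\}|}{|U_{\ell/2}(x^*)|}\exp\Big(-\frac{m\ell}{4\bar E}\Big),
\]
and the right side tends to zero as $m\to\infty$.
\end{corollary}

\begin{proof}
On the domain of integration, $a-f\le a-\ell$ and $M(a)\ge|U_{\ell/2}(x^*)|(a-\ell/2)^{m/2}$. Moreover, $(a-\ell)/(a-\ell/2)\le1-\ell/(2\bar E)$.
\end{proof}

Finally, we replace the limit $\eta\downarrow0$ by a polynomial bound. Let $\mu_T$ be the probability measure on $\R^n$ with density proportional to $e^{-f/T}$.

\begin{theorem}[Polynomial damping]\label{thm:poly}
Let $f\ge0$, $0<E_1<E_0$, $\kappa\ge1$ and $Q\ge\max\{m,E_0\}$, with $\|\nabla f\|\le Q$ on $\{f\le2E_0\}$. Suppose that for each $E\in[E_1/2,2E_0]$ there is $T\ge1/Q$ such that
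\begin{align}
&\mu_T\big(|f+mT/2-E|>\varrho T\sqrt m\big)\le Q^\kappa e^{-\varrho^2/\kappa},&&0\le\varrho\le\sqrt m,\label{A1}\\
&\Var_{\mu_T}\psi\le(Q/\delta)^\kappa\int\|\nabla\psi\|^2d\mu_T+\delta,&&0<\delta<1,\label{A2}
\end{align}
for all Lipschitz $\psi:\R^n\to[0,1]$. Let the stirring be random, and let $z_0$ be uniform on $\{\cE<E_0\}$. There is $C_0$, depending only on $\kappa$, such that if $m\ge C_0\log Q$ and $0<\eta\le Q^{-C_0}$, then
\[
\PP\big(\cE(z_t)\le E_1\text{ for all }t\ge Q^{C_0}/\eta\big)\ge1-1/Q .
\]
\end{theorem}

\begin{proof}
The letter $C$ denotes constants depending only on $\kappa$. The constant $C_0$ is chosen last, so $m$ and $Q$ may be assumed large.

\noindent\textbf{Step 1: Comparison with the Gibbs measure.} For $E\in[E_1/2,2E_0]$, let $\nu_E$ be the probability measure with density proportional to $(E-f)_+^{m/2-1}$. Put $y=(f+mT/2-E)/T$. Then
\[
d\nu_E=\frac{b\,d\mu_T}{\int b\,d\mu_T},\qquad b=e^y(1-2y/m)_+^{m/2-1}.
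\]
From $1-t\le e^{-t}$ we get $b\le e$, and $b/(E-f)\le2e^2/(mT)$ where $f<E$. If $\varrho\le\sqrt m/4$, then on $\{|y|\le\varrho\sqrt m\}$ we have $E-f\ge mT/4\ge1/Q$. On the same set $b\ge e^{-1-2\varrho^2}$, because $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$. Taking $\varrho^2=\kappa\log(2Q^\kappa)$ in \eqref{A1} gives $\int b\,d\mu_T\ge Q^{-C}$. Hence
\begin{equation}\label{comp}
\nu_E\le Q^C\mu_T,\qquad\int\frac{d\nu_E}{E-f}\le Q^C,\qquad\mu_T\le e^{2+2\varrho^2}\nu_E\ \text{ on }\{|y|\le\varrho\sqrt m\},
\end{equation}
the last for every $\varrho\le\sqrt m/4$.

Let $V(E)=|\{\cE<E\}|$ and $S(E)=\log(V(E)/V(E_0))$. By \eqref{polar},
\begin{equation}\label{Sprime}
S'=\frac{m}{2\int(E-f)\,d\nu_E},\qquad\frac{V''}{V'}=\Big(\frac m2-1\Big)\int\frac{d\nu_E}{E-f}.
\end{equation}
Jensen's inequality and \eqref{comp} give $S'+|S''|\le Q^C$ on $[E_1/2,2E_0]$. In particular, $s_1:=1-S(E_1)\le Q^C$. Since $f\ge0$, the ratio $V(E)/E^{m/2}$ is nondecreasing. So every $E$ with $-s_1\le S(E)\le1$ lies in $[E_1/2,2E_0]$.

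\noindent\textbf{Step 2: Reduction to an integral.} Put $t_1=s_1/(m\eta)$. By \eqref{law}, it suffices to bound $\PP(\cE(z_{t_1})>E_1)$. Write the density of $z_t$ as $e^{m\eta t}u(t,z)/V(E_0)$. Theorem \ref{thm:basic} gives $0\le u\le1$. Define functions of $(t,x,E)$, equal to zero if $t<0$ or $E\le f(x)$, by
\[
\psi=\Pi u,\qquad\zeta=\big(\Pi|u-\Pi u|^2\big)^{1/2},\qquad w=\frac{mc_m\,e^{m\eta t}}{2V(E_0)}(E-f)^{m/2-1}.
\]
Note that $w\,dx=e^{S+m\eta t}S'\,d\nu_E$.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. The quantity $\chi(S(\cE(z_t))+m\eta t)$ vanishes at $t=0$. It equals one at $t=t_1$ if $\cE(z_{t_1})>E_1$. Differentiating it by \eqref{law}, we obtain
\begin{equation}\label{reduce}
\PP(\cE(z_{t_1})>E_1)\le m\eta\iiint\psi\,\Theta\,dx\,dE\,dt,
\end{equation}
where
\[
\Theta=\mathbf 1_{[0,t_1]}(t)\,\chi'(S+m\eta t)\Big(1-\frac2mS'(E)\,(E-f)\Big)w .
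\]
By \eqref{Sprime}, $\int\Theta\,dx=0$ for all $t$ and $E$.

By Step 1, $\iint(|\Theta|+\|\nabla_{t,x,E}\Theta\|)\,dx\,dE\le Q^C$ for $0<t<t_1$. So $m\eta\Theta$ has total variation at most $Q^C$ on $\R^{n+2}$. Let $k$ be a smooth radial probability density on $\R^{n+2}$ that is a mixture of uniform densities on balls with radii in $[r/2,r]$. Then $\int\|\nabla k\|\le2(n+2)/r$. Replacing $\psi$ by $\bar\psi=k*\psi$ changes the right side of \eqref{reduce} by at most $rQ^C$. We fix $r=Q^{-C}\le Q^{-5}$ so that this error is at most $1/(2Q)$. Then $0\le\bar\psi\le1$ and $\|\nabla\bar\psi\|\le Q^C$.

\noindent\textbf{Step 3: The spatial gradient of $\bar\psi$.} The function $u$ is a mild solution of
\begin{equation}\label{kinetic}
\partial_tu+\cH u-\eta v\cdot\nabla_vu=\Pi u-u .
\end{equation}
For $\tilde u=e^{m\eta t/2}u$, the transport part generates a unitary group on $L^2$. Duhamel's formula therefore gives $\frac d{dt}\|\tilde u\|_{L^2}^2=-2\|\tilde u-\Pi\tilde u\|_{L^2}^2$. Since $\|\tilde u(0)\|_{L^2}^2=V(E_0)$,
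\begin{equation}\label{diss}
\iiint\zeta^2w\,dx\,dE\,dt\le\tfrac12 .
\end{equation}

Let $\mathcal B=\{(t,x,E):t>r,\ f(x)+1/Q\le E\le2E_0\}$. On the ball of radius $r$ about a point of $\mathcal B$, the quantity $E-f$ changes by at most $2Qr\le1/(mQ)$. So on that ball $w$ is within a factor $3$ of its value at the center.

For $(t,x,E)\in\mathcal B$ and $i\le n$, test \eqref{kinetic} with
\[
\Psi(t',z')=k\big(t-t',x-x',E-\cE(z')\big)\,v_i'\,\|v'\|^{-m}.
\]
This gives $\iint u\,\Xi\,dz'\,dt'=0$, where
\[
\Xi=(\partial_{t'}+\cH-\eta v'\cdot\nabla_{v'}-m\eta+\Pi-I)\Psi .
\]
With $K=k+\|\nabla k\|$, we have $|\Xi|\le Q^CK\|v'\|^{2-m}$. Every term of $\Xi$ except $\cH\Psi$ is odd in $v'$, so $\Pi\Xi$ is given by \eqref{moment}. Split $u=\Pi u+(u-\Pi u)$ and use \eqref{polar}. We find
\[
|\partial_{x_i}\bar\psi|\le Q^C\,K*\zeta\quad\text{on }\mathcal B .
\]
The Cauchy--Schwarz inequality, the comparability of $w$ and \eqref{diss} now give
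\begin{equation}\label{grad}
\iiint_{\mathcal B}\|\nabla_x\bar\psi\|^2\,w\,dx\,dE\,dt\le Q^C .
\end{equation}

\noindent\textbf{Step 4: Conclusion.} Apply \eqref{A2} to $\bar\psi(t,\cdot,E)$. Use \eqref{comp} on $\{|y|\le\varrho\sqrt m\}$. On the complement, use \eqref{A1} and $\|\nabla\bar\psi\|\le Q^C$. This gives
\[
\Var_{\nu_E}\bar\psi\le Q^C\delta+Q^C\delta^{-\kappa}\Big(e^{-\varrho^2/\kappa}+e^{2\varrho^2}\int_{\{E-f\ge1/Q\}}\|\nabla_x\bar\psi\|^2d\nu_E\Big).
\]
Given $N$, choose first $\delta$ as a negative power of $Q$, and then $\varrho^2$ as a multiple of $\log Q$, so that
\[
\Var_{\nu_E}\bar\psi\le Q^{-N}+Q^{C_N}\int_{\{E-f\ge1/Q\}}\|\nabla_x\bar\psi\|^2d\nu_E .
\]
Here $C_N$ depends only on $\kappa$ and $N$. The condition $\varrho\le\sqrt m/4$ holds if $C_0$ is large.

Let $d\sigma=m\eta\,e^{S+m\eta t}S'\,dE\,dt$ on $\{0\le t\le t_1,\ 0\le S+m\eta t\le1\}$. Its mass is at most $2s_1\le Q^C$, and the part with $t\le r$ has mass at most $2m\eta r$. Since $\int\Theta\,dx=0$, the Cauchy--Schwarz inequality and \eqref{grad} give
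\[
m\eta\Big|\iiint\bar\psi\,\Theta\Big|\le Q^C\int(\Var_{\nu_E}\bar\psi)^{1/2}d\sigma\le Q^{C}\big(Q^{-N}+\eta\,Q^{C_N}\big)^{1/2},
\]
with $C$ independent of $N$. Choose $N$, and then $C_0$, so that the right side is at most $1/(2Q)$. With \eqref{reduce}, this proves the theorem.
\end{proof}

\section{Applications}
In this section $m=n\ge2$, so there are no auxiliary components and $\cE$ is the pseudo-energy of \cite{LLMWZ}.

\subsection{Approximately convex functions}
Let $F$ be convex and coercive with $\min F=F(x^*)=0$, and suppose that
\begin{equation}\label{approx}
F\le f\le F+D .
\end{equation}
However small $D$ is, $f$ can have local minima at arbitrarily large heights.

\begin{theorem}\label{thm:convex}
Assume \eqref{approx}.

\noindent\textbf{Case 1 (Small damping):} In either case of Theorem \ref{thm:select}, suppose that the initial cell contains $(x^*,0)$. For the cell $W(z_0)$ this holds whenever $\|v_0\|^2>2D$. Then for every $\ell>0$,
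\begin{equation}\label{sharp}
\limsup_{\eta\downarrow0}\PP\big(\lim_tf(x_t)\ge\ell\big)\le3\Big(\frac{27D}{4\ell}\Big)^{n/2}.
\end{equation}
Conversely, for every $\ell<27D/4$ there are examples in which the left side tends to one as $n\to\infty$.

\noindent\textbf{Case 2 (Polynomial time):} Let $0<\varepsilon<E_0$, let $z_0$ be uniform on $\{\cE<E_0\}$, and let the stirring be random. Let $Q$ be an upper bound for $n$, $E_0$, $3n/\varepsilon$ and $e^{3nD/\varepsilon}$, and for $\|x-x^*\|$ and $\|\nabla f\|$ on $\{F\le2E_0\}$. There is an absolute constant $C_0$ such that, if $n\ge C_0\log Q$ and $\eta=Q^{-C_0}$, then
\[
\PP\big(f(x_t)\le\varepsilon\text{ for all }t\ge Q^{2C_0}\big)\ge1-1/Q .
\]
\end{theorem}

When the other parameters are polynomial in $n$, Case 2 gives accuracy $nD/\log n$ in polynomial time. The annealing method of \cite{BLNR}, which has no monotone energy, reaches accuracy of order $nD$.

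\begin{proof}
\textbf{Proof for Case 1:} We may assume $\ell>27D/4$. The segment from $x$ to $x^*$ shows that $a\le F+D\le f+D$. Let $N(y)=|\{F\le y\}|$. By convexity, $N(y)/y^n$ is nonincreasing.

Fix $x$ with $f(x)\ge\ell$. Put $y=\max\{F(x),\ell\}\le f(x)$ and $u=2y/3$, and write $a=a(x)$. Then $a\ge f(x)>D+u$. The set $\{F\le u\}$ lies in $U_a(x^*)$, so $M(a)\ge N(u)(a-D-u)^{n/2}$. The ratio $(a-f(x))/(a-D-u)$ is increasing in $a$, so it is at most $D/(f(x)-u)\le3D/y$. Hence
\[
\frac{(a-f(x))^{n/2}}{M(a)}\le\frac{(3D/y)^{n/2}}{N(2y/3)}\le\Big(\frac{27D}{4y}\Big)^{n/2}\frac1{N(y)} .
\]
In Theorem \ref{thm:height}, the set $\{F\le\ell\}$ therefore contributes at most $(27D/(4\ell))^{n/2}$. Since $N$ is locally Lipschitz with $N'\le nN/y$, its complement contributes at most
\[
\int_\ell^\infty\Big(\frac{27D}{4y}\Big)^{n/2}\frac{n\,dy}{y}=2\Big(\frac{27D}{4\ell}\Big)^{n/2}.
\]
This proves \eqref{sharp}.

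For the converse, scale so that $D=1$. Fix $h\in(\ell,27/4)$ and a small $\epsilon>0$. Take $F(x)=\|x\|$ and $f(x)=g(\|x\|)$, where $g$ is smooth, constant near $0$, and satisfies $r\le g(r)\le r+1$. Choose $g$ so that
\begin{itemize}
\item on $[0,h]$, it is nondecreasing and $g(r)\ge r+1-\epsilon$;
\item it decreases strictly on $[h,h+\epsilon]$ and increases afterwards;
\item $g\le h+3\epsilon$ on $[h+\epsilon,h+2\epsilon]$.
\end{itemize}
Above the level $g(h)$, the sublevel sets of $f$ are balls. At that level they split into a ball and a shell, and $f\ge h$ on the shell. Start uniformly on a cell of higher level. By Remark \ref{rem:morse}, the two pieces are selected in proportion to the volumes of their cells. Up to a common factor, the cell over the shell has volume at least $\epsilon h^{n-1}(1-4\epsilon)^{n/2}$, and the cell over the ball has volume at most $\int_0^hr^{n-1}(h+\epsilon-r)^{n/2}dr$. Raised to the power $2/n$, the first bound tends to $h^2(1-4\epsilon)$, and the second has limit at most $4(h+\epsilon)^3/27$. Since $h<27/4$, the first is larger for small $\epsilon$. So the shell is selected with probability tending to one.

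\noindent\textbf{Proof for Case 2:} We use three known facts. The first two concern a random vector $X$ with a log-concave density $\rho$ on $\R^n$.
\begin{itemize}
\item For $0\le t\le\sqrt n$, $\PP(|\log\rho(X)-\EE\log\rho(X)|\ge t\sqrt n)\le3e^{-ct^2}$, with an absolute $c\in(0,1]$ \cite{BM}.
\item The Poincar\'e constant of the law of $X$ is at most an absolute constant times $\EE\|X-x^*\|^2$ \cite{Bobkov}.
\item Multiplying a density by $e^{-g}$ and normalizing multiplies its Poincar\'e constant by at most $e^{\sup g-\inf g}$ (the Holley--Stroock lemma, see \cite{BGL}).
\end{itemize}
Let $X$ have density proportional to $e^{-F/T}$. From $F\le(\nabla F,x-x^*)$ and integration by parts, $\EE F(X)\le nT$ and $\EE F(X)^2\le n(n+1)T^2$. Given $E\in[\varepsilon/2,2E_0]$, choose $T$ with $\EE F(X)+nT/2=E$. Then $\varepsilon/(3n)\le T\le4E_0/n$, so $T\ge1/Q$ and $D/T\le\log Q$.

It follows that $\mu_T$ is at most $Q$ times the law of $X$, and that $D\le T\sqrt{n\log Q}$. For $\varrho\ge2\sqrt{\log Q}$, the first fact bounds the left side of \eqref{A1} by $3Qe^{-c\varrho^2/4}$. For smaller $\varrho$, this bound exceeds one. Thus \eqref{A1} holds with an absolute $\kappa$.

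By convexity, $\|x-x^*\|\le Q(1+F(x)/(2E_0))$, so $\EE\|X-x^*\|^2\le CQ^2$. The second and third facts bound the Poincar\'e constant of $\mu_T$ by $CQ^3$, which gives \eqref{A2}. Apply Theorem \ref{thm:poly} with $E_1=\varepsilon$.
\end{proof}

\subsection{Rastrigin function}
Consider
\[
f(x)=\sum_{i=1}^ng(x_i),\qquad g(\theta)=\theta^2+10(1-\cos2\pi\theta).
\]
It has exponentially many local minima. Here \eqref{approx} holds with $F=\|x\|^2$ and $D=20n$, which is too large for Theorem \ref{thm:convex} to identify the minimizer. We apply Theorem \ref{thm:poly} directly.

\begin{theorem}\label{thm:rastrigin}
Let $z_0$ be uniform on the ellipsoid $\{\|x\|^2+\frac12\|v\|^2<100n^2\}$. There are absolute constants $C,c>0$ such that the following hold for all large $n$.

\noindent\textbf{Case 1 (With stirring):} If $\eta=n^{-C}$, then with probability at least $1-2n^{-3}$ we have $\|x_t\|\le1/4$ for all $t\ge n^{2C}$, and $x_t$ converges to the global minimizer $0$.

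\noindent\textbf{Case 2 (Without stirring):} For every $\eta\in(0,1]$, the solution of $\ddot x+\eta\dot x=-\nabla f(x)$ converges to $0$ with probability at most $3\sqrt n\,e^{-cn}$.
\end{theorem}

\begin{proof}
\textbf{Proof for Case 1:} Take $E_0=100n^2+20n$, $E_1=1/16$ and $Q=n^3$. The gradient bound of Theorem \ref{thm:poly} holds for large $n$. The ellipsoid lies in $\{\cE<E_0\}$, and fills at least the fraction $(100n^2/E_0)^n\ge1/2$ of it. So starting on the ellipsoid at most doubles the failure probability.

The measure $\mu_T$ is a product. Since $\theta^2\le g(\theta)\le200\theta^2$, each coordinate satisfies
\begin{equation}\label{expmom}
\EE\,e^{g(x_i)/(2T)}\le20\qquad\text{for all }T>0 .
\end{equation}
In particular, $\EE g(x_i)\le6T$. Choose $T$ with $\int f\,d\mu_T+nT/2=E$. Then $E/(7n)\le T\le2E/n$, so $1/Q\le T\le Q$. Bernstein's inequality and \eqref{expmom} give \eqref{A1} with an absolute $\kappa$.

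Let $J=[-1/4,1/4]$. We have $g''\ge2$ on $J$ and $g\ge1/16$ outside $J$. So $\mu_T$ conditioned on $J^n$ has Poincar\'e constant at most $T/2$ \cite{BGL}. By \eqref{expmom}, for $0\le\psi\le1$,
\[
\Var_{\mu_T}\psi\le\frac T2\int\|\nabla\psi\|^2d\mu_T+20ne^{-1/(32T)} .
\]
This proves \eqref{A2} when $20ne^{-1/(32T)}\le\delta$. Otherwise, apply the Holley--Stroock lemma in one coordinate and tensorize. The Poincar\'e constant of $\mu_T$ is then at most
\[
\frac T2e^{20/T}\le\frac T2(20n/\delta)^{640},
\]
and \eqref{A2} holds again.

Theorem \ref{thm:poly} now gives $\cE(z_t)\le1/16$, and hence $\|x_t\|\le1/4$, for $t\ge n^{2C}$. The only critical point of $f$ in $J^n$ is $0$. By Theorem \ref{thm:basic}, $\cE_\infty=0$ and $x_t\to0$.

\noindent\textbf{Proof for Case 2:} Each pair $(\theta,w)=(x_i,v_i)$ evolves on its own. The set
\[
\mathcal T=\{1/2<\theta<3/2,\ g(\theta)+w^2/2<20\}
\]
has positive area. It is forward invariant, because $g>20$ at $1/2$ and at $3/2$.

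Let $L=g(\theta)+\frac12w^2+\frac\eta2\theta w$. Then $L\ge\frac12(\theta^2+\frac12w^2)$, and
\[
-\dot L=\eta\big(L+\tfrac12\theta g'(\theta)-g(\theta)\big)\le\eta\,(L+10\pi|\theta|)\le\eta\,(L+45\sqrt L).
\]
So, backward in time, $\sqrt L+45$ grows at most like $e^{\eta t/2}$. The preimage of $\mathcal T$ at time $t=\eta^{-1}\log n$ therefore lies in $\{\theta^2+\frac12w^2\le C'n\}$, with $C'$ absolute, and it has area $n|\mathcal T|$. Under the Gaussian law with density proportional to $\exp(-(\theta^2+\frac12w^2)/(100n))$, this preimage has probability at least an absolute constant $c>0$.

Under the product of $n$ such Gaussians, all coordinates avoid $\mathcal T$ with probability at most $e^{-cn}$. The uniform law on the ellipsoid is at most $n!\,e^n/n^n\le3\sqrt n$ times this product law, which proves the claim.
\end{proof}

\section{Concluding remarks}
We have shown that exact dissipation of the pseudo-energy is compatible with global optimization. A weakly damped flow whose velocity is redirected selects wells according to their phase volume, and shallow wells have little of it. This yields global convergence on arbitrary landscapes, a sharp dimension-free bound for approximately convex functions, and polynomial-time convergence on the Rastrigin function.

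The results have three limitations. First, they concern the stirred flow and Algorithm \ref{alg}, and not the adaptive schemes of \cite{LLMWZ}, which dissipate a modified pseudo-energy. Second, the polynomial bounds are in continuous time and start from a uniformly distributed state of high energy. Their exponents are large, and Theorem \ref{thm:scheme} gives no explicit step size. Third, Theorem \ref{thm:select} has no rate for a general objective. A polynomial bound on the number of iterations of Algorithm \ref{alg}, from an arbitrary starting point with enough kinetic energy, remains open.

\end{document}
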